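\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A Second-Moment Proof of Consistency for the Double Penalty Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double penalty model of Wang and Zhou splits a prediction rule into an interpretable part and a flexible remainder. Their main statistical theorem gives the convergence rate of both parts when the first is linear and the second is fitted with a projected Mat\'ern kernel. We prove this theorem from a rescaled Sobolev inequality and two variance computations. The proof uses no entropy bounds, concentration inequalities, eigenvalue estimates or case distinctions, and it needs only finite noise variance. One more variance computation shows that the linear coefficients converge at the parametric rate. We also derive both convergence theorems for the fitting algorithm from a single inequality.
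\end{abstract}

\textit{keywords}: Double penalty model; Partially linear model; Projected kernel; Second moment method.

\section{Introduction}

A flexible prediction rule is easier to explain when most of its behavior is carried by a simple component. \citet{wz} formalized this idea by fitting a sum of two functions, each with its own penalty. Two of their three theorems concern an alternating algorithm for computing the fit. The remaining one, their Theorem 2, gives the rate at which the two components are recovered in a generalized partially linear model. We take this as the main theorem. Its proof combines the entropy of Sobolev balls, three results on empirical processes \citep{geer2000,geer2014}, and a nested case analysis.

In this paper we give a short proof of that theorem under weaker assumptions. We measure the error in the norm defined by the penalized criterion. In this norm, every orthonormal basis $(\phi_j)$ obeys one pointwise bound on $\sum_j\phi_j(x)^2$. That bound controls the second moments of both random quantities in the problem, which come from the noise and from the design. Markov's inequality then finishes the proof.

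The ingredients have a long history, and two earlier arguments are especially close. The norm, the rescaling, the treatment of the noise and the final quadratic inequality appear in \citet{el} for univariate smoothing splines. To handle the design, those authors, who seek almost sure bounds, use estimates for a Green's function and a theorem of \citet{em}. \citet{gq} and \citet[Chapter 9]{gu} handle the design by second moments, as we do. They work in an eigenbasis, and assume a growth rate for the eigenvalues and a uniform fourth-moment bound on the eigenfunctions. Our simplification is that the rescaled Sobolev inequality already supplies everything this second-moment computation needs, in an arbitrary basis. Neither the Green's function nor the spectrum of the projected kernel has to be studied.

Other routes to such rates use Bernstein inequalities for operators together with eigenvalue decay \citep{cdv,fs}. The second of these papers also exploits a sup-norm embedding. The most elementary general analysis of ridge regression that we know is that of \citet{mr}, based on exchangeability, rank-one updates and operator convexity. It requires every direction to be penalized, which is not the case here, and leaves an effective dimension to be estimated. \citet{bw} allow an unpenalized linear term, but bound the in-sample risk. \citet{tuo} obtains the same rate for projected kernel calibration, under an exponential moment condition.

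For completeness we also prove the two algorithmic theorems. Theorems \ref{thm:sep}--\ref{thm:conv} below are numbered as in \citet{wz}, and all proofs are in the Appendix.

\section{The model and the alternating algorithm}

The data are $y_i=f^*(x_i)+g^*(x_i)+\epsilon_i$, $i=1,\dots,n$, with $x_i\in\Omega$, $f^*\in\cF$ and $g^*\in\cG$. Write $\langle u,v\rangle_n=n^{-1}\sum_i u(x_i)v(x_i)$ and $\|u\|_n^2=\langle u,u\rangle_n$, and use the same notation for the vectors $y$ and $\epsilon$. The inner product of $L_2(\Omega)$ is $\langle\cdot,\cdot\rangle_2$. Given convex classes $\cF,\cG$ and real-valued convex penalties $L_f,L_g$, the double penalty estimator is
\begin{align}\label{eq:model}
(\hat f,\hat g)\in\argmin_{f\in\cF,\,g\in\cG}\ \|y-f-g\|_n^2+L_f(f)+L_g(g).
\end{align}
It is computed by updating one component at a time.

\begin{algo}\label{alg}
Let $f_0$ minimize $\|y-f\|_n^2+L_f(f)$ over $\cF$. For $m=1,2,\dots$, choose
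\begin{align*}
g_m&\in\argmin_{g\in\cG}\ \|y-f_{m-1}-g\|_n^2+L_g(g),\\
f_m&\in\argmin_{f\in\cF}\ \|y-f-g_m\|_n^2+L_f(f).
\end{align*}
\end{algo}
As in \citet{wz}, these minimizers are assumed to exist in Theorems \ref{thm:sep} and \ref{thm:conv}. We measure progress by $\Delta_m=\|f_m-\hat f\|_n+\|g_m-\hat g\|_n$, and we set $0^0=1$.

\section{Separable classes}

\subsection{Convergence of Algorithm \ref{alg}}

The speed of the algorithm is governed by a constant $\theta$ such that
\begin{align}\label{eq:sep}
|\langle f-f',g-g'\rangle_n|\le\theta\,\|f-f'\|_n\|g-g'\|_n
\quad\text{for all } f,f'\in\cF,\ g,g'\in\cG.
\end{align}

\begin{theorem}\label{thm:sep}
If \eqref{eq:sep} holds with $\theta\in[0,1)$, then $\Delta_m\le\theta^{2m-2}\Delta_1$ for all $m\ge1$, and $(L_f(f_m),L_g(g_m))\to(L_f(\hat f),L_g(\hat g))$.
\end{theorem}

This implies the bound $\theta^{2m-6}\Delta_1$ of \citet{wz}. They state separability for members of the classes, as $|\langle f,g\rangle_n|\le\theta\|f\|_n\|g\|_n$, but their proof applies it to differences and uses convexity of the classes. Their condition is equivalent to \eqref{eq:sep} for linear spaces, for symmetric convex sets, and for segments starting at the origin. These cover all classes to which they apply the theorem. For other convex classes the version with differences is the correct one, as the next example shows.

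\begin{example}\rm
Let $n=3$ and identify functions with their vectors of values. Take $\cF=\{(s,1,0):|s|\le1\}$, $\cG=\{(t,0,1):|t|\le1\}$, $y=(1,1,1)$, $L_f=s^2/6$ and $L_g=t^2/6$. Members of the classes are separable with $\theta=1/2$. The iterates are $s_0=2/3$, $t_m=\frac23(1-s_{m-1})$ and $s_m=\frac23(1-t_m)$, and the minimizer is $s=t=2/5$. Thus $\Delta_m=(4/9)^{m-1}\Delta_1>0$, which exceeds $\theta^{2m-6}\Delta_1$ for large $m$.
\end{example}

\subsection{Partially linear models with a projected kernel}\label{sec:plm}

We now turn to the main theorem. Let $\Omega=[0,1]^p$, $\nu>p/2$ and $\cF=\{x\mapsto x^T\beta:\beta\in\RR^p\}$. Let $Q$ be the orthogonal projection of $L_2(\Omega)$ onto the complement of $\cF$. The model is
\begin{align}\label{eq:plm}
y_i=x_i^T\beta^*+g^*(x_i)+\epsilon_i,\qquad g^*\in H^\nu(\Omega),\quad Qg^*=g^*.
\end{align}
Let $\Psi$ be a Mat\'ern kernel of order $\nu-p/2$, that is, a positive multiple of $(a\|s-t\|)^{\nu-p/2}K_{\nu-p/2}(a\|s-t\|)$ for a fixed $a>0$. The projected kernel $\Psi_\cF$ is obtained by applying $Q$ to $\Psi$ in each of its two variables. Denote the reproducing kernel Hilbert spaces of $\Psi$ and $\Psi_\cF$ on $\Omega$ by $\mathcal N_\Psi$ and $\cG$. The estimator is
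\begin{align}\label{eq:est}
(\hat\beta,\hat g)\in\argmin_{\beta\in\RR^p,\,g\in\cG}\ \|y-x^T\beta-g\|_n^2+\lambda\|g\|_\cG^2 .
\end{align}

We recall two textbook facts. Write $\nu=k+s$ with $k$ an integer and $0\le s<1$, and put
\begin{align*}
|w|_\nu^2=\sum_{|\alpha|=k}\int_\Omega(\partial^\alpha w)^2\ \text{ if } s=0,\qquad
|w|_\nu^2=\sum_{|\alpha|=k}\int_\Omega\!\int_\Omega
\frac{(\partial^\alpha w(t)-\partial^\alpha w(t'))^2}{\|t-t'\|^{p+2s}}\,dt\,dt'\ \text{ if } s>0.
\end{align*}
First, $H^\nu(\Omega)$ is a separable Hilbert space of continuous functions under the norm $(\|w\|_{L_2}^2+|w|_\nu^2)^{1/2}$, and the Sobolev inequality
\begin{align}\label{eq:sob}
\sup_{x\in\Omega}w(x)^2\le C(\|w\|_{L_2}^2+|w|_\nu^2)
\end{align}
holds \citep[Section 1.4]{gris}. Second, $\mathcal N_\Psi=H^\nu(\Omega)$ with equivalent norms \citep[Chapter 10]{wend}. Here and below, $C$ and $C_0$ depend only on $p$ and $\Psi$.

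The first lemma identifies the space in \eqref{eq:est} and shows that it contains $g^*$. It is due to \citet[Theorem 3.3 and Corollary 3.6]{tuo}; we include a short proof.

\begin{lemma}\label{lem:space}
We have $\cG=\{g\in H^\nu(\Omega):Qg=g\}$, and $\|\cdot\|_\cG$ is equivalent to the Sobolev norm on this space.
\end{lemma}

Every $u\in H^\nu(\Omega)$ is therefore uniquely $f+g$ with $f\in\cF$ and $g\in\cG$. For $\lambda>0$ define
\begin{align}\label{eq:norm}
\|u\|_\lambda^2=\|u\|_{L_2}^2+\lambda\|g\|_\cG^2
=\|f\|_{L_2}^2+\|g\|_{L_2}^2+\lambda\|g\|_\cG^2 .
\end{align}
For each $\lambda$ this is an equivalent Hilbert norm on $H^\nu(\Omega)$. The next lemma is the only estimate we need about it.

\begin{lemma}\label{lem:basis}
Let $0<\lambda\le1$, and let $(\phi_j)$ be any orthonormal basis of $H^\nu(\Omega)$ for $\|\cdot\|_\lambda$. Then
\begin{align*}
\sum_j\phi_j(x)^2\le D:=C_0\lambda^{-p/(2\nu)}\quad\text{for all }x\in\Omega .
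\end{align*}
\end{lemma}

\begin{theorem}\label{thm:main}
In model \eqref{eq:plm}, let the $x_i$ be independent and uniform on $\Omega$. Let the $\epsilon_i$ be i.i.d.\ and independent of the $x_i$, with mean zero and variance $\sigma^2<\infty$. If $\lambda\asymp n^{-2\nu/(2\nu+p)}$, then
\begin{align*}
\|\hat g-g^*\|_{L_2}^2=O_P(n^{-\frac{2\nu}{2\nu+p}}),\qquad
\|\hat\beta-\beta^*\|_2^2=O_P(n^{-\frac{2\nu}{2\nu+p}}).
\end{align*}
\end{theorem}

Theorem \ref{thm:main} is Theorem 2 of \citet{wz} without their sub-Gaussian condition and without their entropy condition (Assumption A.1). It covers every dimension $p$ and every real $\nu>p/2$. The only property of $(\hat\beta,\hat g)$ used in the proof is that its criterion value is at most that of $(\beta^*,g^*)$. The result therefore also holds when \eqref{eq:est} is restricted to any set containing $(\beta^*,g^*)$, for instance by a constraint $\|\beta\|_2\le R$.

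\citet{wz} conjectured that their rate for $\hat\beta$ is optimal. It is not, and the same method shows this. Let $\Sigma=\int_\Omega xx^T\,dx=\frac1{12}I+\frac14\mathbf 1\mathbf 1^T$.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:main}, the estimator \eqref{eq:est} satisfies
\begin{align*}
\hat\beta-\beta^*=\Sigma^{-1}\frac1n\sum_{i=1}^n\epsilon_ix_i+O_P(n^{-\frac{2\nu}{2\nu+p}}),
\end{align*}
and $\sqrt n(\hat\beta-\beta^*)$ converges in distribution to $N(0,\sigma^2\Sigma^{-1})$.
\end{corollary}

An expansion of this kind is already in \citet[Theorem 4.3]{tuo}, for noise with an exponential moment. Corollary \ref{cor} obtains it for model \eqref{eq:plm} under finite variance.

\section{Non-separable classes}

When \eqref{eq:sep} holds only with $\theta=1$, a penalty can provide the contraction. A penalty $L$ is strongly convex with parameter $\gamma$ for the empirical norm if
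\begin{align}\label{eq:sc}
L((1-t)u+tv)\le(1-t)L(u)+tL(v)-\frac\gamma2t(1-t)\|u-v\|_n^2
\end{align}
for all $u,v$ in its domain and all $t\in[0,1]$. Ordinary convexity is the case $\gamma=0$.

\begin{theorem}\label{thm:conv}
If $L_f$ or $L_g$ satisfies \eqref{eq:sc} with $\gamma>0$, then $\Delta_m\le\{2/(2+\gamma)\}^{m-1}\Delta_1$ for all $m\ge1$, and $(L_f(f_m),L_g(g_m))\to(L_f(\hat f),L_g(\hat g))$.
\end{theorem}

Theorems \ref{thm:sep} and \ref{thm:conv} both express the firm nonexpansiveness of proximal maps \citep{moreau}. The original proofs rest on the same mechanism, so we claim no new idea for these two results. Our arrangement gives both rates and the convergence of the penalties from one display.

\section{Discussion}

The proof of Theorem \ref{thm:main} reduces to the two bounds $\sigma^2D/n$ and $D^2/n$. The first, balanced against $\lambda$, determines the rate. The second must tend to zero, and for the prescribed $\lambda$ it does so exactly when $\nu>p/2$. This condition is already needed to define the Mat\'ern kernel, which explains why second moments suffice. The method gives only polynomial tail bounds, and much smaller values of $\lambda$ would call for sharper tools. Neither limitation affects the theorem.

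\appendix
\numberwithin{equation}{section}

\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{lem:space}}

Since $\cF$ is a finite-dimensional subspace of $\mathcal N_\Psi$, the projection $Q$ is a bounded operator on $\mathcal N_\Psi$. Let $k_x\in\mathcal N_\Psi$ represent the functional $w\mapsto(Qw)(x)$. Taking $w=\Psi(\cdot,t)$ shows that $k_x(t)$ is $\Psi(x,t)$ with $Q$ applied in the variable $x$. Hence $\langle k_z,k_x\rangle_{\mathcal N_\Psi}=(Qk_z)(x)=\Psi_\cF(x,z)$.

The reproducing kernel Hilbert space of a kernel $\langle k_z,k_x\rangle$ consists of the functions $x\mapsto\langle w,k_x\rangle$, each normed by the smallest $\|w\|$ that represents it \citep[Theorem 4.21]{sc}. Thus $\cG=Q\mathcal N_\Psi$ and $\|g\|_\cG=\min\{\|w\|_{\mathcal N_\Psi}:Qw=g\}$. Since $Qg=g$ on $\cG$, we get $\|g\|_\cG\le\|g\|_{\mathcal N_\Psi}\le\|Q\|\,\|g\|_\cG$.

\subsection{Proof of Lemma \ref{lem:basis}}

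Let $u=f+g$ as in \eqref{eq:norm}. Because $\cF$ is finite-dimensional, Lemma \ref{lem:space} gives $|u|_\nu\le C(\|f\|_{L_2}+\|g\|_\cG)$. As $\lambda\le1$, it follows that $\lambda|u|_\nu^2\le C\|u\|_\lambda^2$.

Fix $x\in\Omega$, put $\delta=\lambda^{1/(2\nu)}$, and define $w(t)=u((1-\delta)x+\delta t)$ for $t\in\Omega$. Then $w(x)=u(x)$. By \eqref{eq:sob} and a change of variables,
\begin{align}\label{eq:point}
u(x)^2\le C(\|w\|_{L_2}^2+|w|_\nu^2)
\le C\delta^{-p}(\|u\|_{L_2}^2+\delta^{2\nu}|u|_\nu^2)\le D\|u\|_\lambda^2 .
\end{align}
Apply this to $u=\sum_{j\le N}\phi_j(x)\phi_j$. With $S=\sum_{j\le N}\phi_j(x)^2$ it reads $S^2\le DS$, so $S\le D$ for every $N$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Take $n$ large enough that $\lambda\le1$. Fix a nonrandom basis $(\phi_j)$ as in Lemma \ref{lem:basis}, and define $A,B\ge0$ by
\begin{align*}
A^2=\sum_j\langle\epsilon,\phi_j\rangle_n^2,\qquad
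B^2=\sum_{j,k}\big(\langle\phi_j,\phi_k\rangle_n-\langle\phi_j,\phi_k\rangle_2\big)^2 .
\end{align*}
Each term is the square of an average of $n$ centered i.i.d.\ variables. By Lemma \ref{lem:basis},
\begin{align}\label{eq:moments}
\EE A^2=\frac{\sigma^2}n\,\EE\sum_j\phi_j(x_1)^2\le\frac{\sigma^2D}n,\qquad
\EE B^2\le\frac1n\,\EE\sum_{j,k}\phi_j(x_1)^2\phi_k(x_1)^2\le\frac{D^2}n .
\end{align}
Here $D/n\asymp\lambda$ and $D^2/n\asymp n^{(p-2\nu)/(2\nu+p)}\to0$. Markov's inequality gives $A=O_P(\sqrt\lambda)$ and $B=o_P(1)$.

Any $u\in H^\nu(\Omega)$ has an expansion $u=\sum_jc_j\phi_j$ with $\sum_jc_j^2=\|u\|_\lambda^2$, and the series converges uniformly by \eqref{eq:point}. The Cauchy--Schwarz inequality therefore gives, for all $u$ simultaneously,
\begin{align}\label{eq:cs}
|\langle\epsilon,u\rangle_n|\le A\|u\|_\lambda,\qquad
\big|\|u\|_n^2-\|u\|_{L_2}^2\big|\le B\|u\|_\lambda^2 .
\end{align}

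Now let $u=x^T(\hat\beta-\beta^*)+\hat g-g^*$. Comparing the criterion \eqref{eq:est} at $(\hat\beta,\hat g)$ and at $(\beta^*,g^*)$ gives $\|\epsilon-u\|_n^2+\lambda\|\hat g\|_\cG^2\le\|\epsilon\|_n^2+\lambda\|g^*\|_\cG^2$, that is,
\begin{align*}
\|u\|_n^2+\lambda\|\hat g-g^*\|_\cG^2\le2\langle\epsilon,u\rangle_n-2\lambda\langle g^*,\hat g-g^*\rangle_\cG .
\end{align*}
By \eqref{eq:norm} and \eqref{eq:cs}, the left side is at least $(1-B)\|u\|_\lambda^2$ and the right side is at most $2(A+\sqrt\lambda\|g^*\|_\cG)\|u\|_\lambda$. Hence, on the event $B\le1/2$, whose probability tends to one,
\begin{align}\label{eq:final}
\|u\|_\lambda\le4\big(A+\sqrt\lambda\,\|g^*\|_\cG\big)=O_P(\sqrt\lambda).
\end{align}
On this event the quadratic part of the criterion is at least $\frac12\|\cdot\|_\lambda^2$, so the minimizer in \eqref{eq:est} exists and is unique. Finally, \eqref{eq:norm} and $\Sigma\succeq I/12$ give
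\begin{align*}
\tfrac1{12}\|\hat\beta-\beta^*\|_2^2+\|\hat g-g^*\|_{L_2}^2\le\|u\|_\lambda^2=O_P(\lambda),
\end{align*}
which proves the theorem.

\section{Proof of Corollary \ref{cor}}

Keep the notation of Appendix \ref{app:main}, and let $z(x)$ be the $l$th coordinate of $x$. Optimality in $\beta$ gives $\langle u,z\rangle_n=\langle\epsilon,z\rangle_n$. Since $\hat g-g^*$ is orthogonal to $\cF$, the $l$th entry of $\Sigma(\hat\beta-\beta^*)$ is $\langle u,z\rangle_2$. As in \eqref{eq:cs},
\begin{align*}
|\langle u,z\rangle_n-\langle u,z\rangle_2|\le B_l\|u\|_\lambda,\qquad
B_l^2=\sum_j\big(\langle\phi_j,z\rangle_n-\langle\phi_j,z\rangle_2\big)^2 .
\end{align*}
Because $|z|\le1$, the computation in \eqref{eq:moments} gives $\EE B_l^2\le D/n\asymp\lambda$. With \eqref{eq:final}, this yields $\langle u,z\rangle_2=\langle\epsilon,z\rangle_n+O_P(\lambda)$ for each $l$, which is the stated expansion. Since $\nu>p/2$, we have $\lambda=o(n^{-1/2})$, and the central limit theorem completes the proof.

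\section{Proof of Theorems \ref{thm:sep} and \ref{thm:conv}}

Suppose that \eqref{eq:sep} holds with $\theta\le1$, and that $L_f,L_g$ satisfy \eqref{eq:sc} with parameters $\gamma_f,\gamma_g\ge0$. Let $f$ minimize $\|r-f\|_n^2+L_f(f)$ over $\cF$, and let $f'\in\cF$. Comparing $f$ with $f+t(f'-f)$, dividing by $t$ and letting $t\downarrow0$ gives
\begin{align*}
L_f(f')-L_f(f)\ge2\langle r-f,f'-f\rangle_n+\frac{\gamma_f}2\|f'-f\|_n^2 .
\end{align*}
Both $\hat f$ and $f_m$ are such minimizers, for $r=y-\hat g$ and $r=y-g_m$ respectively. With $d_m=f_m-\hat f$, $e_m=g_m-\hat g$ and $\rho=y-\hat f-\hat g$, we obtain for $m\ge1$
\begin{align}\label{eq:sandwich}
2\langle\rho,d_m\rangle_n+\frac{\gamma_f}2\|d_m\|_n^2
\le L_f(f_m)-L_f(\hat f)
\le2\langle\rho-d_m-e_m,d_m\rangle_n-\frac{\gamma_f}2\|d_m\|_n^2 .
\end{align}
The outer terms give $(2+\gamma_f)\|d_m\|_n^2\le-2\langle d_m,e_m\rangle_n$. By \eqref{eq:sep}, and by the same argument for the update of $g$,
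\begin{align*}
\|d_m\|_n\le\frac{2\theta}{2+\gamma_f}\|e_m\|_n,\qquad
\|e_{m+1}\|_n\le\frac{2\theta}{2+\gamma_g}\|d_m\|_n .
\end{align*}
Hence $\Delta_{m+1}\le q\Delta_m$, where $q=4\theta^2/\{(2+\gamma_f)(2+\gamma_g)\}$. If $q<1$, both outer terms in \eqref{eq:sandwich} tend to zero. So $L_f(f_m)\to L_f(\hat f)$, and likewise $L_g(g_m)\to L_g(\hat g)$.

Theorem \ref{thm:sep} is the case $\gamma_f=\gamma_g=0$. Theorem \ref{thm:conv} is the case $\{\gamma_f,\gamma_g\}=\{\gamma,0\}$ and $\theta=1$, for which \eqref{eq:sep} is the Cauchy--Schwarz inequality.

\end{document}
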